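# The optimal size of coarse spaces for H(curl) and other nearly singular problems in periodic geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the coarse space of a robust two-level preconditioner must be when the problem is periodic. Take a positive definite finite element matrix on a large torus of $n$ identical cells. Let $\mathcal N(t)$ be the fraction of real frequencies within distance $t$ of a complex zero of the determinant of its symbol. Every preconditioner of bounded condition number that consists of a part of range $H$ and a coarse correction has coarse dimension at least $\frac12n\mathcal N(c/H)$. Additive Schwarz with generous overlap needs at most $Cn\mathcal N(C/H)$. The constants depend on the stencil size and the number of unknowns per cell, but not on the matrix entries.

For $\mathbf H(\mathbf{curl})$ problems on periodic polyhedral domains, with coefficients of bounded contrast, these bounds are uniform in the mesh size, and $\mathcal N$ is a topological invariant up to rescaling of $t$. In triply periodic domains with Dirichlet conditions, robustness for small zeroth-order terms requires either no coarse space or of order $1$, $H$ (up to a logarithm) or $H^2$ vectors per subdomain, according to the connectivity of the holes. With mixed boundary conditions every rational exponent in $[0,2]$ occurs.

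## 1. Motivation

Consider the positive Maxwell problem

$$\nabla\times(\mu^{-1}\nabla\times \mathbf E)+\gamma\varepsilon \mathbf E=\mathbf f\ \text{ in }\Omega,\qquad \mathbf E\times\mathbf n=0\ \text{ on }\Gamma_D,\tag{1.1}$$

with the natural condition on the rest of $\partial\Omega$. The domain may have many holes and $\gamma>0$ may be tiny, so that all gradients lie in a near-kernel. The standard preconditioner is that of Hiptmair and Xu [14]. Bootland, Dolean, Nataf and Tournier [4] observed that it deteriorates on long beams with periodically placed holes. They designed a two-level Schwarz method of GenEO type [20] whose condition number is bounded in every topology. Its coarse space contains all discrete gradients and some local eigenvectors, and is about a fifth of the size of the problem. Their framework applies to any large computable near-kernel, but it does not estimate the number of eigenvectors.

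This leaves open a question that governs the efficiency of two-level methods. *How large must the coarse space be, and how does the answer depend on the near-kernel and on the topology?*

Several results bear on it. For a given smoother, the best coarse space consists of eigenvectors of the preconditioned matrix [21]. Robustness as $\gamma\to0$ requires the kernel to split among the subspaces [17]. Neither fact gives an explicit count. Ma and Zhang [18] built a spectral coarse space for (1.1) without added gradients, proved exponential decay of the local errors, and noticed that the local eigenvalues reflect topology. Betti numbers play a related role in [7]. Toeplitz structure has been used to study chains of subdomains [3] and spectral distributions of Schwarz methods [11]. Fourier analysis shows that certain Schwarz smoothers fail for anisotropic diffusion [16]. We know of no explicit matching upper and lower bounds for a general class of systems.

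We obtain such bounds for periodic problems. The contributions are as follows.

1. For periodic positive definite finite element matrices, the least coarse dimension over all two-level methods is read off from the determinant of the symbol (Theorems 3.2 and 3.3).
2. For a periodic nearly singular family, the size of the near-kernel does not decide whether a coarse space is needed. One is needed exactly when the rank of the symbol of the singular part drops at some real frequency (Corollary 3.5).
3. For (1.1) on a periodic domain, the bounds hold on all shape-regular refinements of a periodic mesh and for non-periodic coefficients of bounded contrast. They depend only on topology, up to constants (Theorem 4.2 and Proposition 4.3).
4. We classify triply periodic Dirichlet problems, up to a logarithm in one case. We also construct mixed problems with every rational growth exponent in $[0,2]$ (Theorems 4.5 and 4.6).

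The proofs use Hörmander's estimates for polynomials [15], and they treat a local solve as a matrix version of the Christoffel function [19]. The topological invariance is modelled on that of spectral densities near zero [13]. The effect of connectivity on the low-frequency modes of wire media is known in physics [2, 6]. A different universality result, for time-harmonic dielectrics, appears in [1].

Periodicity of the geometry is essential to our arguments. The upper bounds use overlap proportional to $H$ and a globally supported coarse basis. A locally supported basis is available at a polylogarithmic cost (Corollary 3.4).

Section 2 fixes notation. Section 3 treats general periodic matrices, Section 4 treats (1.1), and Section 5 concludes.

## 2. Notation and preliminaries

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ be a torus of $n=L^d$ cells, each carrying $q$ unknowns. We work over $\mathbb C$. A *periodic matrix* is one of the form

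$$A=T^*T,\qquad (Tu)(x)=\sum_{k\in\{0,\dots,r\}^d}T_k\,u(x+k),\qquad r\ge1 .$$

Every matrix assembled from identical positive semidefinite cell matrices has this form. Put

$$T(\xi)=\sum_kT_ke^{ik\cdot\xi},\qquad A(\xi)=T(\xi)^*T(\xi),\qquad \Delta(\xi)=\det A(\xi).$$

We assume that $A(\xi)$ is positive definite for all real $\xi$. Then $\Delta$ is a positive trigonometric polynomial of degree at most $D=qr$ in each variable, and it extends holomorphically to $\mathbb C^d$.

Write $a(u,p)=p^*Au$ and $\|u\|_A^2=a(u,u)$. A *Bloch wave* is a function $ve^{i\xi\cdot x}$ with $v\in\mathbb C^q$ and $\xi\in\Lambda^*=(2\pi/L)\mathbb Z^d/2\pi\mathbb Z^d$. Bloch waves of different frequencies are $A$-orthogonal. Distances between cells and between frequencies are taken in the maximum norm. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,q,r$.

**Definition 2.1 (Slow frequencies).** Let $\delta(\xi)$ be the distance from $\xi\in\mathbb R^d$ to $\{\zeta\in\mathbb C^d:\Delta(\zeta)=0\}$. Let

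$$\Sigma(t)=\{\xi\in\mathbb R^d/2\pi\mathbb Z^d:\delta(\xi)<t\},$$

and let $\mathcal N(t)\in[0,1]$ be the normalised measure of $\Sigma(t)$.

Since $\delta$ is 1-Lipschitz or identically infinite,

$$n\mathcal N(t-\pi/L)\le\#(\Sigma(t)\cap\Lambda^*)\le n\mathcal N(t+\pi/L).\tag{2.1}$$

**Definition 2.2 (Two-level preconditioner).** A *two-level preconditioner of range $H$ and coarse dimension $m$* is a Hermitian positive definite matrix $M^{-1}=B+R$. Here $B$ does not couple cells more than $H$ apart, and $\operatorname{rank}R\le m$.

No other condition is placed on $B$ or $R$. The definition covers additive Schwarz methods with any local solvers and any coarse space. It covers the hybrid form used in [4], with $m$ at most twice the dimension of the coarse space.

**Lemma 2.3 (Fictitious space lemma [12]).** *Let $A$ and $A'$ be positive definite, and let $\mathcal R$ be linear with $\|\mathcal Ru'\|_A^2\le c_R\|u'\|_{A'}^2$. Suppose every $u$ equals $\mathcal Ru'$ for some $u'$ with $c_T\|u'\|_{A'}^2\le\|u\|_A^2$. Then the spectrum of $\mathcal RA'^{-1}\mathcal R^*A$ lies in $[c_T,c_R]$.*

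We measure how deeply $\Delta$ dips at $\xi$, on the scale $t$, by

$$\widetilde\Delta_t(\xi)=\max_{\eta\in\mathbb R^d,\ |\eta-\xi|\le t}\Delta(\eta),\qquad \rho_t(\xi)=\Delta(\xi)/\widetilde\Delta_t(\xi).$$

The next lemma is a periodic version of classical estimates [15, Sections 7.3, 10.1 and 11.1].

**Lemma 2.4.** *Let $0<t\le1$, $\xi\in\mathbb R^d$ and $\nu=2dD$.*

*(a) For real $\eta$, we have $\Delta(\eta)\lesssim(1+|\eta-\xi|/t)^\nu\,\widetilde\Delta_t(\xi)$.*

*(b) We have $\rho_t(\xi)\lesssim\delta(\xi)/t$. If $\delta(\xi)\ge t$, then $\rho_t(\xi)\ge5^{-\nu}$.*

*(c) If $g\ge0$ is a trigonometric polynomial of degree at most $D/t$ in each variable, then $g(\xi)\widetilde\Delta_t(\xi)\lesssim\max_{\mathbb R^d}g\Delta$.*

*Proof.* With $w_j=\tan(\theta_j/2)$ we can write

$$\Delta(\xi+\theta)=p(w)\prod_j\cos^{2D}(\theta_j/2),\qquad p(w)=\sum_\beta p_\beta w^\beta,$$

where $p$ has degree at most $2D$ in each variable. Equivalence of norms on such polynomials and rescaling give

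$$\widetilde\Delta_t(\xi)\asymp\sum_\beta|p_\beta|t^{|\beta|}\asymp\max_{w\in\mathbb R^d,\ |w|\le t/4}|p(w)|.\tag{2.2}$$

For real $\theta$, the contribution of the index $\beta$ to $\Delta(\xi+\theta)$ is at most $|p_\beta||\theta|^{|\beta|}$ in modulus. This proves (a).

If $\delta(\xi)<t$, then $p$ has a zero with $|w|\le\delta(\xi)$. Hence

$$\Delta(\xi)=p(0)\le\sum_{\beta\ne0}|p_\beta|\delta(\xi)^{|\beta|}\lesssim\frac{\delta(\xi)}t\widetilde\Delta_t(\xi).$$

If $\delta(\xi)\ge t$, the first claim of (b) is trivial, and $p$ has no zero with $|w|<t/4$. For $|w|\le t$, the polynomial $s\mapsto p(sw)$ then has at most $\nu$ zeros $s_k$, all of modulus at least $1/4$. So $|p(w)|=p(0)\prod_k|1-1/s_k|\le5^\nu p(0)$, which proves (b).

For (c), let $w$ attain the maximum in (2.2). Some circle $|s|=s_0\in[1/2,1]$ stays at distance at least $1/(4\nu+4)$ from the zeros of $s\mapsto p(sw)$. Factorising shows that $|p(sw)|\gtrsim|p(w)|$ on this circle. Set $\zeta(s)=\xi+2\arctan(sw)$, componentwise. On the circle we have $|\Delta(\zeta(s))|\gtrsim\widetilde\Delta_t(\xi)$ and $|\operatorname{Im}\zeta(s)|\le t$. Since $g\Delta$ has degree at most $2D/t$, Bernstein's growth estimate gives $|(g\Delta)(\zeta(s))|\le e^{\nu}\max_{\mathbb R^d}g\Delta$. Now apply the maximum principle to $g(\zeta(s))$. ∎

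## 3. Two-level methods for periodic matrices

### 3.1. A local solve applied to a Bloch wave

Let $Q$ be a cube of $\ell^d$ cells, with $\ell+r\le L$. Let $P_Q$ be the $A$-orthogonal projection onto the space $V_Q$ of functions supported in $Q$. For $\xi\in\Lambda^*$ define

$$\lambda_\ell(\xi)=\min_{v\ne0}\frac{\|P_Q(ve^{i\xi\cdot x})\|_A^2}{\ell^d\,v^*A(\xi)v}.$$

This compares the energy removed by an exact local solve with the energy of the wave on $\ell^d$ cells. It does not depend on the position of $Q$.

For $p\in V_Q$ put $\hat p(\eta)=\sum_xp(x)e^{-i\eta\cdot x}$. With normalised measure on $[-\pi,\pi]^d$,

$$a(ve^{i\xi\cdot x},p)=\hat p(\xi)^*A(\xi)v,\qquad \|p\|_A^2=\int\hat p(\eta)^*A(\eta)\hat p(\eta)\,d\eta.\tag{3.1}$$

Let $(p_j)$ be any $A$-orthonormal basis of $V_Q$, and set $\Phi_\ell(\xi)=\sum_j\hat p_j(\xi)\hat p_j(\xi)^*$. By (3.1), $\lambda_\ell(\xi)$ is the least eigenvalue of $\ell^{-d}\Phi_\ell(\xi)A(\xi)$. The main step is to control this matrix quantity by the scalar $\Delta$.

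**Lemma 3.1 (Determinant estimate).** *There is $\ell_0=\ell_0(d,q,r)\ge r$ such that, for $\ell\ge\ell_0$,*

$$\rho_{1/\ell}(\xi)\lesssim\lambda_\ell(\xi)\lesssim\rho_{1/\ell}(\xi)^{1/q}.$$

*Proof.* For the upper bound, choose the basis so that $\hat p_j(\xi)=0$ for $j>q$. Let $Y(\eta)$ be the matrix with columns $\hat p_1(\eta),\dots,\hat p_q(\eta)$, so that $\Phi_\ell(\xi)=Y(\xi)Y(\xi)^*$.

Each $Tp_j$ has unit Euclidean norm and is supported on $(\ell+r)^d$ cells. By Cauchy–Schwarz, $|T(\eta)\hat p_j(\eta)|^2\le(\ell+r)^d$ for all real $\eta$. Hadamard's inequality gives

$$|\det Y(\eta)|^2\Delta(\eta)=\det\big(Y(\eta)^*A(\eta)Y(\eta)\big)\le(\ell+r)^{dq}.$$

The trigonometric polynomial $|\det Y|^2$ has degree at most $q\ell$. By Lemma 2.4(c), $\det\Phi_\ell(\xi)\lesssim\ell^{dq}/\widetilde\Delta_{1/\ell}(\xi)$. Therefore

$$\lambda_\ell(\xi)^q\le\ell^{-dq}\det\Phi_\ell(\xi)\,\Delta(\xi)\lesssim\rho_{1/\ell}(\xi).$$

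For the lower bound, fix $v$ with $v^*A(\xi)v=1$. Using the adjugate matrix, define

$$y(\eta)=\Delta(\xi)^{-1}\operatorname{adj}\big(T(\xi)^*T(\eta)\big)A(\xi)v .$$

This is a polynomial of degree at most $(q-1)r$ in each $e^{i\eta_j}$, and $y(\xi)=v$. Write $T(\eta)=U(\eta)A(\eta)^{1/2}$ with $U(\eta)$ an isometry. The adjugate reverses products, so

$$A(\eta)^{1/2}y(\eta)=\Big(\frac{\Delta(\eta)}{\Delta(\xi)}\Big)^{1/2}\operatorname{adj}\big(U(\xi)^*U(\eta)\big)A(\xi)^{1/2}v .$$

The adjugate of a contraction is a contraction. Hence

$$y(\eta)^*A(\eta)y(\eta)\le\Delta(\eta)/\Delta(\xi).\tag{3.2}$$

It remains to localise in frequency. Let $s=\nu/2+d$ and $k=\lfloor\ell/2s\rfloor$, and put

$$\varphi(\theta)=\prod_{j=1}^d\Big(\frac1k\sum_{l=0}^{k-1}e^{il\theta_j}\Big)^s .$$

Then $\varphi(0)=1$ and $|\varphi(\theta)|\lesssim(1+\ell|\theta|)^{-s}$ on $[-\pi,\pi]^d$. For $\ell\ge\ell_0:=2s+2qr+2$, the function $\hat p(\eta)=\varphi(\eta-\xi)y(\eta)$ is the transform of some $p$ supported in a cube of side $\ell$. By (3.2) and Lemma 2.4(a),

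$$\|p\|_A^2\lesssim\frac1{\rho_{1/\ell}(\xi)}\int(1+\ell|\theta|)^{\nu-2s}\,d\theta\lesssim\frac{\ell^{-d}}{\rho_{1/\ell}(\xi)}.$$

Since $a(ve^{i\xi\cdot x},p)=1$, we obtain $\|P_Q(ve^{i\xi\cdot x})\|_A^2\ge\|p\|_A^{-2}\gtrsim\ell^d\rho_{1/\ell}(\xi)$. ∎

### 3.2. Upper and lower bounds on the coarse dimension

For the upper bound, let $H\ge\ell_0$ and let $L\ge4H$ be a multiple of $H$. Partition $\Lambda$ into blocks $b_i=iH+\{0,\dots,H-1\}^d$, and take the subdomains $\Omega_i=iH+\{0,\dots,2H-1\}^d$. Let $V_0$ be spanned by all Bloch waves with frequency in $\Sigma(1/H)$, and let $P_0$ be the $A$-orthogonal projection onto $V_0$. The two-level additive Schwarz operator is

$$M^{-1}_{\mathrm{AS},2}A=P_0+\sum_iP_{\Omega_i}.$$

**Theorem 3.2 (Convergence of additive Schwarz).** *With these choices, every periodic matrix satisfies*

$$\operatorname{cond}(M_{\mathrm{AS},2}^{-1}A)\lesssim1,\qquad \dim V_0\le q\,n\,\mathcal N(3/H).$$

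*Proof.* The dimension bound follows from (2.1). Each subdomain interacts with at most $5^d$ subdomains, so the largest eigenvalue is at most $1+5^d$ [8, Lemma 7.9].

Let $Q=\{0,\dots,H-1\}^d$. For $x\in b_i$ we have $x+Q\subset\Omega_i$. Thus, as $A$-self-adjoint operators,

$$\sum_iP_{\Omega_i}\ge H^{-d}\sum_{x\in\Lambda}P_{x+Q}.$$

By (3.1), the operator on the right maps $ve^{i\xi\cdot x}$ to $H^{-d}\Phi_H(\xi)A(\xi)v\,e^{i\xi\cdot x}$. For $\xi\notin\Sigma(1/H)$, Lemmas 3.1 and 2.4(b) give $\lambda_H(\xi)\gtrsim1$. On the other frequencies $P_0$ is the identity. ∎

**Theorem 3.3 (Lower bound for all two-level methods).** *For every $\kappa\ge1$ there is $c=c(\kappa,d,q,r)>0$ with the following property. Let $A$ be a periodic matrix, $H\ge1$ and $L\ge4H/c$. Then every two-level preconditioner of range $H$ with $\operatorname{cond}(M^{-1}A)\le\kappa$ has coarse dimension*

$$m\ge\tfrac12\,n\,\mathcal N(c/H).$$

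*Proof.* After scaling, $E=I-(B+R)A$ satisfies $\|E\|_A\le1-1/\kappa$. Put $\vartheta=1/(25\kappa^2)$ and $\ell=\lceil C_1H/\vartheta\rceil$, where $C_1=C_1(d,q,r)$ is large.

Place $\lfloor L/(\ell+r)\rfloor^d$ cubes $Q_i$ of side $\ell$, separated by gaps of at least $r$ cells. The spaces $V_{Q_i}$ are mutually $A$-orthogonal, so $P=\sum_iP_{Q_i}$ is an $A$-orthogonal projection. Let $\Lambda^\circ$ be the set of cells whose $(H+r)$-neighbourhood lies in some $Q_i$.

Take $c$ to be a sufficiently small multiple of $\vartheta^{q+1}$. The fraction of cells outside $\Lambda^\circ$ is $O(H/\ell+\ell/L)$, hence at most $\vartheta$. By Lemmas 3.1 and 2.4(b), we also have $\lambda_\ell\le\vartheta$ on $\Sigma(2c/H)$.

By (2.1), $\Sigma(2c/H)$ contains $k\ge n\mathcal N(c/H)$ points of $\Lambda^*$. We may assume $k>0$. At each of these frequencies choose a Bloch wave of unit $A$-norm that attains $\lambda_\ell$. These $k$ waves are $A$-orthonormal, and each has the same energy on every cell. So the nonnegative form

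$$\mathcal E(u)=\|Pu\|_A^2+\sum_{x\notin\Lambda^\circ}|(Tu)(x)|^2$$

has trace at most $2\vartheta k$ on their span. Consequently $\mathcal E(u)\le4\vartheta\|u\|_A^2$ on a subspace of dimension greater than $k/2$.

Suppose $m\le k/2$. Then this subspace contains $u$ with $\|u\|_A=1$ such that $u'=u-Pu$ satisfies $RAu'=0$. The vector $Au'$ vanishes on every $Q_i$, so $TBAu'$ vanishes on $\Lambda^\circ$. Thus $TEu'=Tu'$ on $\Lambda^\circ$, and

$$\|Eu'\|_A\ge\|Tu\|_{\ell^2(\Lambda^\circ)}-\|Pu\|_A\ge1-4\sqrt\vartheta>1-1/\kappa .$$

Since $\|u'\|_A\le1$, this is a contradiction. ∎

The proof uses only the contraction bound on $E$. It therefore also covers nonsymmetric iterations that contract in the $A$-norm.

Eliminating the unknowns inside separated cubes of side $H$ shows that $A^{-1}$ itself has range $H$ and coarse dimension $O(n/H)$. Theorem 3.3 with $\kappa=1$ then gives the universal bound

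$$\mathcal N(t)\lesssim t.\tag{3.3}$$

### 3.3. Local bases and large near-kernels

**Corollary 3.4 (A local coarse basis).** *In Theorem 3.2, $V_0$ can be replaced by a space spanned by functions that are each supported in one block. Its dimension is $\lesssim n\,\mathcal N(2/H)\log^d(H\operatorname{cond}A)$.*

*Proof.* Let $(\xi_j)$ be a maximal $1/H$-separated subset of $\Sigma(1/H)\cap\Lambda^*$. By a volume comparison it has $O(H^d\mathcal N(2/H))$ points. On each block take the products of the $e^{i\xi_j\cdot x}$ with vector polynomials of degree at most $s$.

Any $u\in V_0$ is an $\ell^2$-orthogonal sum $\sum_je^{i\xi_j\cdot x}u_j$, where $u_j$ has frequencies of size at most $1/H$. Thus $\|\partial^\beta u_j\|_{\ell^2}\le H^{-|\beta|}\|u_j\|_{\ell^2}$. On each block replace $u_j$ by its Taylor polynomial of degree $s$ at the corner. The resulting error $e$ satisfies

$$\|e\|_{\ell^2}\le H^{d/2}\sum_{|\beta|>s}\frac1{\beta!}\sum_j\|u_j\|_{\ell^2}\lesssim H^d2^{-s}\|u\|_{\ell^2}.$$

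For a suitable $s\lesssim\log(H\operatorname{cond}A)$, both $\|e\|_A^2$ and $\sum_i\|\mathbf 1_{b_i}e\|_A^2$ are at most $\|u\|_A^2$. So every element of $V_0$ splits stably among the new space and the subdomains. Theorem 3.2 and Lemma 2.3 complete the proof. ∎

Now consider a nearly singular family $A_\gamma=S^*S+\gamma I$, where $S\neq0$ has the same form as $T$ but may have any kernel. Let $\varrho$ be the maximal rank of $S(\xi)$, and let $\sigma(\xi)$ be its $\varrho$-th largest singular value. We call $J=\{\xi:\sigma(\xi)=0\}$ the *jump set*. A subscript $\gamma$ marks the quantities belonging to $A_\gamma$.

**Corollary 3.5 (Near-kernels).** *With constants that may depend on $S$, the following hold.*

*(a) We have $\delta_\gamma(\xi)\gtrsim\sigma(\xi)$ for all $\gamma>0$.*

*(b) For each $t\in(0,1]$ and all sufficiently small $\gamma$, the set $\Sigma_\gamma(2t)$ contains the $t$-neighbourhood of $J$.*

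*Proof.* The determinant $\Delta_\gamma$ is the product of $\sigma_k^2+\gamma$ over the singular values $\sigma_k$ of $S(\xi)$. These are Lipschitz, and all but the $\varrho$ largest vanish identically. If $t=\min(\sigma(\xi),1)>0$, it follows that $\rho_t(\xi)\gtrsim1$. Lemma 2.4(b) gives (a).

As $\gamma\to0$, the function $\gamma^{\varrho-q}\Delta_\gamma$ converges uniformly to a nonzero trigonometric polynomial that vanishes on $J$. So $\rho_t\to0$ uniformly on $J$. Lemma 2.4(b) gives $J\subset\Sigma_\gamma(t)$ for small $\gamma$, and (b) follows. ∎

Thus the one-level method with sufficiently large fixed subdomains is robust in $\gamma$ and $L$ exactly when $J$ is empty. If $J$ has dimension $k$, every robust method needs $\gtrsim H^k$ coarse vectors per $H^d$ cells.

For example, discretise a first-order operator $\sum_jS_j\partial_j$ by central differences, so that $S(\xi)=i\sum_jS_j\sin\xi_j$ up to a shift of the stencil. If $\sum_jS_j\eta_j$ has constant rank on $\mathbb R^d\setminus\{0\}$, then $J$ is finite and $\sigma\asymp\operatorname{dist}(\cdot,J)$. Otherwise $J$ contains a curve. So boundedly many coarse vectors per subdomain suffice, uniformly in $H$ and $\gamma$, exactly for operators of constant rank.

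## 4. H(curl) problems in periodic topologies

Let $\Omega\subset\mathbb R^3$ be a Lipschitz polyhedral open set. Assume that it is invariant under translation by the first $d\in\{1,2,3\}$ unit vectors, and that $\overline\Omega/\mathbb Z^d$ is compact. Let $\Gamma_D$ be an invariant union of boundary faces with Lipschitz relative boundary. We pose (1.1) on $\Omega_L=\Omega/L\mathbb Z^d$, with $0<\gamma\le1$.

Fix a periodic tetrahedral mesh $\mathcal T_{\rm ref}$ that resolves $\Gamma_D$, with lowest-order edge element space $V_{\rm ref}$. Let $S$ be its face–edge incidence matrix, with the Dirichlet edges omitted. From now on $\mathcal N_\gamma$, $\sigma$ and $J$ refer to $A_\gamma=S^*S+\gamma I$.

The problem to be solved uses Nédélec elements of a fixed degree on a shape-regular refinement $\mathcal T_h$, with space $V_h$ and matrix $A_h$. Each unknown is assigned to the cell in which it is located. Neither $\mathcal T_h$ nor $\mu,\varepsilon$ need be periodic, and $\|\cdot\|_A$ denotes the energy norm of (1.1).

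Constants may now depend on $\Omega$, $\Gamma_D$, $\mathcal T_{\rm ref}$, the degree, the shape regularity, and the positive upper and lower bounds of $\mu$ and $\varepsilon$. They do not depend on $h$, $H$, $L$ or $\gamma$.

### 4.1. Independence of the mesh and the coefficients

We use two facts from [5, Theorem 3.6 and (2.18)]. Both are local, so they hold on $\Omega_L$.

* On each of our meshes there is a linear projection $\Pi$ from $\mathbf H(\mathbf{curl})$ onto the edge element space. It respects the Dirichlet condition, and its value on an element depends only on a bounded number of surrounding layers. It satisfies $\|\operatorname{curl}\Pi u\|\lesssim\|\operatorname{curl}u\|$ and $\|\Pi u\|\lesssim\|u\|+\|\operatorname{curl}u\|$. Hence $\|\Pi u\|_A\lesssim\|u\|_A$.
* Let $\omega_y$ be the patch of a vertex $y$ of $\mathcal T_{\rm ref}$. Let $p_y$ minimise $\|u-\nabla p_y\|_{\omega_y}$ among the $H^1$ functions that vanish on the Dirichlet faces containing $y$. Then $\|u-\nabla p_y\|_{\omega_y}\lesssim\|\operatorname{curl}u\|_{\omega_y}$.

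The next proof glues local gradients by a partition of unity, as in the split near-kernel of [4] and the double complex of [10].

**Lemma 4.1 (Stable decomposition).** *Every $u\in V_h$ can be written as $u=u_{\rm ref}+\sum_{x\in\Lambda}u_x$. Here $u_{\rm ref}\in V_{\rm ref}$, each $u_x\in V_h$ is supported within a bounded distance of the cell $x$, and*

$$\|u_{\rm ref}\|_A^2+\sum_x\|u_x\|_A^2\lesssim\|u\|_A^2 .$$

*Proof.* If no Dirichlet face contains $y$, give $p_y$ mean zero. Then $\|p_y\|_{H^1(\omega_y)}\lesssim\|u\|_{\omega_y}$ for every $y$. Put $w_y=u-\nabla p_y$. Let $\chi_y$ be the hat functions of $\mathcal T_{\rm ref}$, and let $\psi_e=\chi_y\nabla\chi_{y'}-\chi_{y'}\nabla\chi_y$ for an edge $e=[y,y']$. From $\sum_y\chi_y=1$ we obtain

$$u=\sum_y\chi_yw_y+\sum_y\nabla(\chi_yp_y)+\sum_{e=[y,y']}(p_y-p_{y'})\psi_e .$$

If $e$ lies in a Dirichlet face, then $p_y-p_{y'}$ vanishes on that face, and we set $c_e=0$. Otherwise let $c_e$ be the mean of $p_y-p_{y'}$ on the support of $\psi_e$. Put $u_{\rm ref}=\sum_ec_e\psi_e$.

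We have $\nabla(p_y-p_{y'})=w_{y'}-w_y$. By the Poincaré–Friedrichs inequality, the fields $(p_y-p_{y'}-c_e)\psi_e$ have $\mathbf H(\mathbf{curl})$ norms bounded by the local norm of $\operatorname{curl}u$. The same is true of $\chi_yw_y$. Moreover $\|\nabla(\chi_yp_y)\|_A^2\lesssim\gamma\|u\|_{\omega_y}^2$.

All these fields satisfy the Dirichlet condition, and they sum to $u-u_{\rm ref}\in V_h$. Apply the projection of $\mathcal T_h$ to each, and group the results by cell. The bound for $u_{\rm ref}$ follows from bounded overlap and the triangle inequality. ∎

**Theorem 4.2 (Optimal coarse dimension for H(curl)).** *Under the assumptions of this section, the following hold.*

*(a) Let $H$ exceed a fixed constant, and let $L\ge4H$ be a multiple of $H$. Enlarge the subdomains of Theorem 3.2 concentrically to side $3H$, and regard the coarse space for $A_\gamma$ as a subspace of $V_h$. Then additive Schwarz for $A_h$ has condition number $\lesssim1$ and coarse dimension $\lesssim n\mathcal N_\gamma(3/H)$. A locally supported coarse basis costs a further factor $\log^d(H/\gamma)$.*

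*(b) For every $\kappa\ge1$ there is $c>0$ such that, for $H\ge1$ and $L\ge4H/c$, every two-level preconditioner for $A_h$ of range $H$ and condition number at most $\kappa$ has coarse dimension at least $\frac12n\mathcal N_\gamma(c/H)$.*

*Proof.* On $V_{\rm ref}$ the energy norm is equivalent to the $A_\gamma$-norm of the edge values. For (a), apply Lemma 4.1, split $u_{\rm ref}$ by Theorem 3.2 or Corollary 3.4, and group the $u_x$ by block. This gives a stable decomposition. The overlap is bounded, so Lemma 2.3 applies.

For (b), let $\Pi:V_h\to V_{\rm ref}$ be the projection of $\mathcal T_{\rm ref}$. By Lemma 2.3, $\Pi A_h^{-1}\Pi^*$ is spectrally equivalent to $A_\gamma^{-1}$. So $\Pi(B+R)\Pi^*$ is a two-level preconditioner for $A_\gamma$. It has range $H+O(1)$, condition number $O(\kappa)$ and the same coarse dimension. Apply Theorem 3.3. ∎

**Proposition 4.3 (Topological invariance).** *Suppose that two pairs $(\overline\Omega,\overline\Gamma_D)$ and $(\overline\Omega{}',\overline\Gamma{}'_D)$ are $\mathbb Z^d$-equivariantly homotopy equivalent. For any reference meshes there is $c>0$ such that, for all $t,\gamma\in(0,1]$,*

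$$\mathcal N_\gamma(ct)\le\mathcal N'_\gamma(t),\qquad \mathcal N'_\gamma(ct)\le\mathcal N_\gamma(t).$$

*Proof.* The relative simplicial chains are finitely generated free modules over the ring of Laurent polynomials in $e^{i\xi_1},\dots,e^{i\xi_d}$. The matrix $S(\xi)^T$ represents the boundary map from faces to edges.

By the Cauchy–Binet formula, $\Delta_\gamma=\sum_{j=0}^q\gamma^j\Delta^{(j)}$. Here $\Delta^{(j)}$ is the sum of the squared moduli of the minors of $S(\xi)$ of order $q-j$. These minors generate the $j$-th Fitting ideal of the cokernel of the boundary map [9, Section 20.2], known in topology as an Alexander ideal.

The two chain complexes are homotopy equivalent. Comparing both with the mapping cylinder shows that their cokernels become isomorphic after adding free summands. So their Fitting ideals agree up to a shift of index.

Two finite generating sets of one ideal have comparable sums of squared moduli for real $\xi$. Hence $\Delta_\gamma\asymp\gamma^k\Delta'_\gamma$ on $\mathbb R^d$ for a fixed integer $k$. Thus $\rho_t\asymp\rho_t'$, and Lemma 2.4(b) gives the claim. ∎

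For a beam ($d=1$), Corollary 3.5 and (3.3) give a dichotomy. Either $J$ is empty and no coarse space is needed, or of order one vector per subdomain is necessary and sufficient.

If the beam and its boundary conditions have constant cross-section, the Künneth formula shows that $J$ is nonempty exactly when the cross-section has nonzero first cohomology relative to its Dirichlet part. For a square, this holds with two opposite Dirichlet sides and fails with four. This is consistent with the first test in [4], where the one-level iteration count grows from 20 to 231 in the former case and never exceeds 15 in the latter.

### 4.2. Dirichlet boundary conditions

From now on $d=3$. Put

$$\mathcal N_*(t)=\sup_{0<\gamma\le1}\mathcal N_\gamma(t).$$

By Theorem 4.2, the relation $\mathcal N_*(t)\asymp t^\alpha$ means that of order $H^{3-\alpha}$ coarse vectors per subdomain are necessary and sufficient, in the worst case over $\gamma$.

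We first set up notation for this subsection and the next. The complement of $\Omega$ consists of a closed periodic set $W$, the *conductor*, with $\Gamma_D=\partial W$. In Section 4.3 it also contains one small unknotted solid torus, the *core*, in the interior of each cell. The cores are disjoint from $W$ and carry the natural condition.

Let $X=\overline\Omega\cup W$. By Proposition 4.3, we may assume that $\mathcal T_{\rm ref}$ extends to a periodic mesh of $X$ in which the coordinate planes are unions of faces.

For $\xi\in[-\pi,\pi]^3$, a function on the vertices or edges of $X$ is called *Bloch* if translation by $\lambda\in\mathbb Z^3$ multiplies it by $e^{i\xi\cdot\lambda}$. Its norm is the Euclidean norm over one cell. The matrix $S(\xi)$ is the discrete curl on Bloch edge functions that vanish on $W$. We use the following objects.

* For $a\in\mathbb C^3$, the edge function $a^\xi$ consists of the line integrals of $ae^{i\xi\cdot x}$.
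* We put $\theta^\xi=\sum_\lambda e^{i\xi\cdot\lambda}\theta_\lambda$, where $\theta_\lambda$ counts signed intersections with a disc spanning the centre line of the core in cell $\lambda$. It is curl-free on $X$. Without cores, all terms involving it are omitted.
* The $W_j$ represent the finitely many translation classes of unbounded components of $W$. Each has a chosen vertex $y_j$ and a *period lattice* $\mathcal L_j=\{\lambda\in\mathbb Z^3:W_j+\lambda=W_j\}\neq0$.
* The space $G(\xi)\subset\ker S(\xi)$ consists of the gradients of Bloch vertex functions that are constant on each bounded component of $W$ and zero on the unbounded ones. Its dimension $g_0$ is the same for all $\xi\ne0$.

**Lemma 4.4.** *Fix a sufficiently small $t_0>0$. Every Bloch edge function $u$ on $X$, with $\tau=|\operatorname{curl}u|$, can be written linearly in $u$ as*

$$u=\nabla p+a^\xi+\phi\,\theta^\xi+w,\qquad |w|+|\xi\times a|\lesssim\tau .\tag{4.1}$$

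*For $|\xi|\ge t_0/2$ one can take $a=0$. If $u$ vanishes on $W$, every such representation satisfies*

$$\operatorname{dist}(u,G(\xi))\lesssim\tau+|a|+|\phi|+\max_j|p(y_j)|.\tag{4.2}$$

*Proof.* The first homology of $X$ is generated by the meridians of the cores. So a curl-free Bloch edge function differs from a multiple of $\theta^\xi$ by a gradient. For $\xi\ne0$, the potential becomes Bloch after adding a unique constant. For $\xi=0$, it is periodic plus linear.

In particular the curl has constant rank for $\xi\neq0$. Compactness gives (4.1) with $a=0$ on $|\xi|\ge t_0/2$.

Near $\xi=0$, let $w$ range over a fixed complement of the kernel at $\xi=0$, and let $p$ vanish at a fixed vertex. The map $(p,a,\phi,w)\mapsto u$ is invertible at $\xi=0$, and hence nearby. The curl of $u$ is $\operatorname{curl}w$ plus the face fluxes of $be^{i\xi\cdot x}$, where $b=i\xi\times a$.

As a function of an arbitrary pair $(w,b)$, this expression is injective at $\xi=0$. Indeed, summing over one period of each coordinate plane recovers $b$. It is therefore uniformly bounded below near $\xi=0$, which proves (4.1).

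If $u$ vanishes on $W$, then $|\nabla p|\lesssim\tau+|a|+|\phi|$ there. On each bounded component replace $p$ by its value at a base vertex, chosen periodically. On the unbounded components replace it by zero. Since there are finitely many classes of vertices, the change is bounded by the right side of (4.2). The new gradient lies in $G(\xi)$. ∎

We shall use two observations. First, replacing $(p,a)$ by $(p-ze^{i\xi\cdot x},a+iz\xi)$, with $z\in\mathbb C$, preserves (4.1). We call this a *change of gauge*. Second, suppose that $\operatorname{dist}(u,G(\xi))\lesssim\tau/s(\xi)$ for all $u$ vanishing on $W$, with $s>0$ on an open set. Then the generic kernel of $S$ has dimension $g_0$, and $\sigma(\xi)\gtrsim s(\xi)$ wherever $\xi\neq0$ and the estimate holds.

**Theorem 4.5 (Dirichlet problems).** *Let $d=3$ and $\Gamma_D=\partial\Omega$. Let $\alpha$ be the least rank of the lattices $\mathcal L_j$, with $\alpha=3$ if there are none. If $W$ has exactly one unbounded component, then $\mathcal N_*(t)=0$ for small $t$. In all other cases, for small $t$,*

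$$\mathcal N_*(t)\asymp t^\alpha\ \text{ if }\alpha\in\{1,3\},\qquad t^2\lesssim\mathcal N_*(t)\lesssim t^2\log(1/t)\ \text{ if }\alpha=2 .$$

*Proof.* We begin with the upper bounds. The case $\alpha=1$ is (3.3). Otherwise, by Corollary 3.5(a), it suffices to bound the measure of $\{\sigma\lesssim t\}$.

Let $u$ vanish on $W$, and let $\lambda$ belong to a fixed basis of $\mathcal L_j$. Sum (4.1) along a fixed edge path in $W$ from $y_j$ to $y_j+\lambda$. By Stokes' theorem, the integral of $ae^{i\xi\cdot x}$ along this path differs from that along the straight segment by $O(|\xi\times a|)$. With $p_j=e^{-i\xi\cdot y_j}p(y_j)$, we obtain

$$(a+ip_j\xi)\cdot\lambda\int_0^1e^{is\xi\cdot\lambda}\,ds=O(\tau).\tag{4.3}$$

For $|\xi|\ge t_0$ take $a=0$. Then (4.3) reads $(e^{i\xi\cdot\lambda}-1)p_j=O(\tau)$. Let

$$\mathcal L_j^\perp=\{\xi:e^{i\xi\cdot\lambda}=1\text{ for all }\lambda\in\mathcal L_j\}.$$

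This is a finite union of tori of codimension $\operatorname{rank}\mathcal L_j$. By (4.2), the generic kernel has dimension $g_0$ for every $\alpha$, and

$$\sigma(\xi)\gtrsim\min\big(1,\min_j\operatorname{dist}(\xi,\mathcal L_j^\perp)\big).$$

So this region contributes $O(t^\alpha)$. If there is exactly one unbounded component, its lattice is $\mathbb Z^3$, and $\sigma\gtrsim1$ here.

For $0<|\xi|\le t_0$, the integral in (4.3) has modulus at least $1/2$. Let $\pi_j$ be the orthogonal projection onto the span of $\mathcal L_j$, and put $s_j=|\pi_j\xi|$. Then

$$\pi_j(a+ip_j\xi)=O(\tau).\tag{4.4}$$

For $\alpha\ge2$ there are three cases.

*No unbounded component.* Choose the gauge with $a\cdot\xi=0$. Then $|a|\lesssim\tau/|\xi|$, so $\sigma\gtrsim|\xi|$.

*Some lattice, say $\mathcal L_1$, has rank 3.* Choose the gauge with $p_1=0$. Then $|a|\lesssim\tau$ and $|p_j|\lesssim\tau/s_j$ for $j\neq1$. This contributes $O(t^\alpha)$. If $W_1$ is the only unbounded component, it gives $\sigma\gtrsim1$.

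*All lattices have rank 2.* Choose $p_1=0$, and let $n_1$ be a unit normal to $\mathcal L_1$. Then $a$ is a multiple of $n_1$ up to $O(\tau)$. Since $|\xi\times n_1|\asymp s_1$, (4.1) gives $|a|\lesssim\tau/s_1$. If $\mathcal L_j$ spans the same plane as $\mathcal L_1$, then $|p_j|\lesssim\tau/s_j$. Otherwise let $e$ be a unit vector common to both planes. By (4.4), $|p_j||\xi\cdot e|\lesssim\tau$ and $|p_j|s_j\lesssim\tau/s_1$. Hence

$$|p_j|\lesssim\frac\tau{|\xi\cdot e|+s_1s_j}.$$

In suitable linear coordinates $\eta$, the denominator is $\gtrsim|\eta_1|+|\eta_2\eta_3|$. It is $O(t)$ only on a set of measure $O(t^2\log(1/t))$. This completes the upper bounds.

For the lower bounds we use Corollary 3.5(b). Let $0\ne\xi\in\mathcal L_j^\perp$. There is a Bloch vertex function equal to $1$ on $W_j$ and to $0$ off its translates. Its gradient lies in $\ker S(\xi)$ but not in $G(\xi)$. So $\mathcal L_j^\perp\setminus\{0\}\subset J$. This settles $\alpha\le2$, and also $\alpha=3$ when some $\mathcal L_j\ne\mathbb Z^3$.

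In the remaining cases we show that $0\in J$. Suppose there are two or more unbounded components, all with lattice $\mathbb Z^3$. Then $\dim G(0)=g_0$, and the gradient of the indicator of $W_1$ is a further kernel element. Suppose there is no unbounded component. Then $\dim G(0)=g_0-1$, and the three constant fields, corrected by periodic gradients so as to vanish on $W$, give three further kernel elements. ∎

### 4.3. Mixed boundary conditions

With Dirichlet conditions, bounded holes never require more than $O(1)$ vectors per subdomain. With mixed conditions, the way the holes are linked changes the exponent.

**Theorem 4.6 (All rational exponents occur).** *For every rational $\alpha\in[1,3]$ there is a triply periodic pair $(\Omega,\Gamma_D)$ with $\mathcal N_*(t)\asymp t^\alpha$ for small $t$. The complement of $\Omega$ consists of disjoint bounded solid tori, at most four per cell, and $\Gamma_D$ is a union of their surfaces.*

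*Proof.* First let $\alpha=1+2k/l$ with integers $1\le k\le l$. Put

$$F(\xi)=\big((1+e^{i\xi_1})^k,\ (1+e^{i\xi_2})^l,\ (1+e^{i\xi_3})^l\big).$$

Choose three closed polygonal curves outside the cores, such that the circulation of $\theta^\xi$ along the $j$-th curve is $F_j(\xi)$. This prescribes finitely many nonzero integer linking numbers, so it can be done. By general position, the curves and all their translates can be taken simple and disjoint. Let $W$ consist of thin Lipschitz polyhedral tubes around them. All components of $W$ are bounded.

Let $u$ vanish on $W$, and sum (4.1) around each tube. The contribution of $a^\xi$ is $O(|\xi\times a|)$ by Stokes' theorem. Therefore

$$|\phi|\,|F(\xi)|\lesssim\tau.\tag{4.5}$$

For $0<|\xi|\le t_0$ we have $|F|\gtrsim1$. In the gauge $a\cdot\xi=0$, (4.2) and (4.5) give $\sigma\gtrsim|\xi|$. By Corollary 3.5(a), this region contributes $O(t^3)$ to $\mathcal N_\gamma(t)$.

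For $|\xi|\ge t_0/2$ take $a=0$. Then (4.2) and (4.5) give $\sigma\gtrsim|F|$. On the hyperplane $\phi=0$ they give $\operatorname{dist}(u,G(\xi))\lesssim\tau$. So, apart from $\sigma$ and the $g_0$ zero singular values, all singular values of $S(\xi)$ are $\asymp1$.

Conversely, $\theta^\xi$ is curl-free on the tubes, with circulations of modulus $|F_j(\xi)|$. On $W$ it therefore equals $\nabla p+v$, where $p$ and $v$ are Bloch and $|v|\lesssim|F|$. Extend $p$ and $v$ by zero, and put $u=\theta^\xi-\nabla p-v$. This function vanishes on $W$ and has $\tau\lesssim|F|$. Its circulation around a meridian of a core has modulus one, so $\operatorname{dist}(u,G(\xi))\gtrsim1$. Thus $\sigma\asymp|F|$, and

$$\Delta_\gamma(\xi)\asymp\gamma^{g_0}\big(|F(\xi)|^2+\gamma\big)\qquad\text{for }|\xi|\ge t_0/2 .$$

Let $\eta_j$ be the distance from $\xi_j$ to $\pi$ modulo $2\pi$. Then $|F|\asymp\eta_1^k+\eta_2^l+\eta_3^l$. For $|\xi|\ge t_0$ and $t\le t_0/2$, it follows that

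$$\rho_t(\xi)\asymp\frac{|F(\xi)|^2+\gamma}{|F(\xi)|^2+\gamma+t^{2k}} .$$

Apply Lemma 2.4(b). If $|F|\ge t^k$, then $\delta_\gamma\gtrsim t$. If $|F|^2+\gamma$ is below a small multiple of $t^{2k}$, then $\delta_\gamma<t$. For each fixed $c>0$, the set $\{|F|<ct^k\}$ has measure $\asymp t^{1+2k/l}$. Hence $\mathcal N_*(t)\asymp t^\alpha$.

For $\alpha=1$, use a single curve with $F=1+e^{i\xi_1}$ and repeat the argument. ∎

The examples with $\alpha>1$ all have one core and three conducting rings per cell. Counting holes therefore cannot predict the size of the coarse space.

## 5. Conclusions

For a periodic problem, the least coarse dimension of a robust two-level method of range $H$ is governed by the real frequencies within distance about $1/H$ of a complex zero of the determinant. A near-kernel of constant rank contributes only a power of $\gamma$ to this determinant, and so creates no zeros. This is why the gradients need not be placed in the coarse space for (1.1).

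The table summarises the results for periodic domains and coefficients of bounded contrast. The counts are for large $H$ and the worst $\gamma\in(0,1]$, and they are uniform in the mesh size.

| Geometry | Boundary conditions | Order of the number of coarse vectors per subdomain |
|---|---|---|
| Beam, $J$ empty | any | $0$ |
| Beam, $J$ nonempty | any | $1$ |
| Triply periodic, exactly one unbounded conductor | Dirichlet | $0$ |
| Triply periodic, other cases with $\alpha=3$ | Dirichlet | $1$ |
| Triply periodic, least period rank 2 | Dirichlet | between $H$ and $H\log H$ |
| Triply periodic, least period rank 1 | Dirichlet | $H^2$ |
| Triply periodic, suitably linked rings | mixed | $H^s$ for any prescribed rational $s\in[0,2]$ |

We have not treated non-periodic geometries or upper bounds with minimal overlap. We also leave open whether the logarithmic factor for locally supported bases can be removed. Finally, Section 3 allows arbitrary periodic contrast on a fixed cell mesh, while Section 4 allows arbitrary refinement at bounded contrast. Bounds that are uniform in both would require control of the dependence on $q$ in Lemma 3.1.
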